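\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two-Community Networks with Locally Private Edges:\\
a Degree Threshold of Order $\sqrt{\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy degrees are enough to estimate the degree parameters of a network, but much less is known about what else can be learned when the nodes add the noise themselves. In this paper, we study community recovery in the symmetric two-block model under pure local edge differential privacy. Each node protects its own list of neighbours, both endpoints see every edge, and the amount of interaction is unrestricted. For a fixed privacy parameter and a fixed community strength in $(0,1)$, we show that the average degree needed for recovery has exact order $\sqrt{\log n}$. Below a constant multiple of $\sqrt{\log n}$, no protocol does asymptotically better than random guessing, although a large constant degree suffices with a trusted curator. At a larger constant multiple, repeated releases of degrees with discrete Laplace noise label almost all nodes correctly. The result holds for undirected and for directed networks. The lower bound is the main contribution.
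\end{abstract}

\section{Introduction}

In many studies of sensitive relationships, nobody is trusted to hold the whole network. Each participant knows his or her own contacts and discloses only a randomized summary of them. The simplest summary is a degree with Laplace noise added. Karwa and Slavkovi\'c (2016) showed that such degrees give consistent and asymptotically normal estimators in the $\beta$-model. Yan (2021) did the same for the directed $p_0$ model and found that no denoising step is needed. Mandal and Nandy (2026) study minimax rates in models of this kind. Yan (2021) ends by pointing to the difficulty of inference for network features other than degrees.

Community structure is a basic feature of this type. Consider two communities, average degree $D$ and community strength $\lambda$. Without privacy, labels correlated with the truth can be found at constant $D$ exactly when $\lambda^2D>1$ [Massouli\'e (2014); Mossel, Neeman and Sly (2015, 2018)]. Under edge differential privacy with a trusted curator, a large constant degree still suffices [Chen et al.\ (2023)]. Without a curator, Hehir, Slavkovi\'c and Niu (2022) obtain consistency from randomly flipped edges when the degree grows faster than $\sqrt n$. Interaction helps a great deal. Cohen-Addad et al.\ (2026) use only noisy degrees into adaptively chosen sets, and achieve exact recovery under approximate privacy at degree of order $(\log n)^{3/2}$. This raises the question whether enough interaction brings the required degree down to a constant, and whether reports more elaborate than degrees would help.

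Lower bounds are hard to obtain here because each edge belongs to two lists. The usual arguments for local privacy require the participants' data to stay independent given the reports. In a network they do not. A node can even make a report that is informative only to one of its neighbours. Eden et al.\ (2023) discuss the difficulty caused by shared edges and prove the first interactive lower bound, for triangle counting, by a reduction from summing bits. See also Chen and Peng (2026) on interaction in subgraph counting. We know of no published bound that separates interactive local protocols from a trusted curator in community recovery.

In this paper, we determine the order of the required degree when $\epsilon>0$ and $\lambda\in(0,1)$ are fixed. The main contributions are as follows. First, we show that no $\epsilon$-locally edge private protocol finds labels correlated with the truth when $\lambda^{-2}\le D\le c\sqrt{\log n}$. There is no restriction on the number of rounds, the form of the reports or the computation, and the privacy losses of separate reports need not add up to $\epsilon$. In particular, no fixed $\epsilon$ permits recovery at bounded degree. Second, we show that noisy degrees label almost all nodes correctly when $C\sqrt{\log n}\le D\le n^{1/5}$. This adapts the schedule of Cohen-Addad, Mallmann-Trenn and Saulpic (2022) and Cohen-Addad et al.\ (2026). Hence the repeated Laplace release of degrees is optimal among all local protocols, up to a constant factor in $D$. We also obtain the dependence on $\epsilon$ and $\lambda$ in a range where they may tend to zero.

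The paper is organized as follows. Section~\ref{sec:setup} gives the privacy definition, the model and the estimator. Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:dir} treats directed networks, and Section~\ref{sec:disc} is a discussion. All proofs are in the appendices.

\section{Estimation from locally private reports}\label{sec:setup}

Let $G_n$ be a simple undirected graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $(a_{kl})$. Node $k$ holds its list $N_k=\{l:a_{kl}=1\}$. We write $N\cup l$ for $N\cup\{l\}$.

\subsection{Local edge differential privacy}

A \emph{protocol} produces public reports $y_1,\dots,y_T$, where $T$ is any finite number. At step $t$, the earlier reports determine a node $k_t$ and a family of densities $q_t(\cdot\mid N)$. The report $y_t$ is drawn from $q_t(\cdot\mid N_{k_t})$. Simultaneous reports can be listed one after another, and a node's private coins can be integrated out. Public coins are allowed, and the next definition is imposed for each of their values.

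\begin{definition}\label{def:ldp}
A protocol is $\epsilon$-locally edge private if the joint density $\prod_tq_t(y_t\mid N_{k_t})$ changes by a factor of at most $e^\epsilon$ when one element is added to or removed from the list of one node, the other lists being arbitrary and held fixed.
\end{definition}

This is the edge local privacy of Qin et al.\ (2017) and Imola, Murakami and Chaudhuri (2021), with full interaction in the sense of Joseph et al.\ (2019). The guarantee to a node does not rely on what the other nodes do. Since an edge lies in two lists, the reports are also $2\epsilon$-edge differentially private in the usual sense.

\subsection{The two-block model}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, let $p=D/n$, and let $0<\lambda<1$. Given $\sigma$, the edges are independent with
\begin{equation}\label{eq:model}
\P(a_{kl}=1\mid\sigma)=p_{kl}=p(1+\lambda\sigma_k\sigma_l).
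\end{equation}
The two communities have the same expected degree. An estimator $\hat\sigma\in\{-1,1\}^n$ is a possibly randomized function of the reports. Its overlap with the truth is
\[
\ov(\hat\sigma)=\Big|\frac1n\sum_k\sigma_k\hat\sigma_k\Big|.
\]
Random guessing has overlap $o_p(1)$. An overlap of $1-o_p(1)$ means that almost all labels are correct, up to exchanging the communities. The parameters $D$, $\lambda$ and $\epsilon$ are known and may depend on $n$.

\subsection{Estimation based on noisy degrees}

Suppose the nodes of a set $B$ carry public working labels $w_l\in\{-1,1\}$. To update a disjoint set $B'$ from $B$, each $k\in B'$ releases
\[
Z_k=\sum_{l\in B}a_{kl}w_l+e_k,\qquad \P(e_k=x)\propto e^{-\epsilon|x|},\quad x\in\mathbb Z,
\]
with fresh noise. This is the difference of its degrees into two public sets, plus discrete Laplace noise. A \emph{soft update} with frequency $\phi$ draws a new label $w_k\in\{-1,1\}$ with mean $\sin(\phi Z_k-p\sin\phi\sum_{l\in B}w_l)$. A \emph{hard update} takes $w_k$ to be the sign of $Z_k-p\sum_{l\in B}w_l$, with ties broken arbitrarily.

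\begin{algorithm}[ht]
\caption{Recovering the labels from noisy degrees}\label{alg}
\KwData{The lists $N_k$ and the parameters $D,\lambda,\epsilon$}
\KwResult{The estimator $\hat\sigma$}
Split $[n]$ into $V_1,\dots,V_4$ with sizes differing by at most one\;
Let $b$ be the least odd integer with $b\ge1+3\sqrt{\log n}$, and choose disjoint blocks $B_1,\dots,B_b\subset V_1$ of size $n_0=\lfloor|V_1|/b\rfloor$\;
Choose $\phi\in(0,\pi/2)$ with $\lambda pn_0\sin\phi=3/2$\;
Take an Euler circuit of the complete graph on the blocks, and put $w_l=1$ on its first block\;
Along the circuit, softly update each block from the preceding one\;
Softly update $V_2$ from the last block\;
Make hard updates of $V_3$ from $V_2$, of $V_4$ from $V_3$, and of $V_1\cup V_2$ from $V_4$\;
Return $\hat\sigma=w$\;
\end{algorithm}

In Algorithm~\ref{alg}, each entry of a list enters at most one report and changes it by one. The algorithm is therefore $\epsilon$-locally edge private.

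\section{The degree needed for recovery}\label{sec:main}

We begin with the performance of the estimator.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. If $D\le n^{1/5}$ and $\lambda\min(\lambda,\epsilon)D\ge C_0\sqrt{\log n}$, then Algorithm~\ref{alg} satisfies $\ov(\hat\sigma)\to1$ in probability.
\end{theorem}

\begin{remark}
A chance correlation of size about $n^{-1/2}$ is multiplied by a constant at each soft update, so order $\log n$ updates are needed. An Euler circuit provides them from order $\sqrt{\log n}$ blocks without using any pair of nodes twice. This device comes from Cohen-Addad, Mallmann-Trenn and Saulpic (2022), and its use for privacy from Cohen-Addad et al.\ (2026).
\end{remark}

Our main result is the converse.

\begin{theorem}\label{thm:lower}
Fix $\lambda_0\in(0,1)$ and $\epsilon_0>0$. There is $c_0=c_0(\lambda_0,\epsilon_0)>0$ with the following property. Assume $\lambda\le\lambda_0$, $\epsilon\le\epsilon_0$, $\lambda^2D\ge1$, $D=o(\log n)$ and
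\[
\epsilon\lambda D\le c_0\sqrt{\log n}.
\]
Then for all large $n$, every $\epsilon$-locally edge private protocol and every estimator satisfy
\[
\E\,\ov(\hat\sigma)\le n^{-1/1000}.
\]
\end{theorem}

\begin{remark}
The assumption $\lambda^2D\ge1$ only places us at or above the threshold without privacy. When $\epsilon=O(\lambda)$, $\lambda\le\lambda_0$ and $D=o(\log n)$, the two theorems match up to constants, and the threshold is $D\asymp\sqrt{\log n}/(\epsilon\lambda)$. The exponent $1/1000$ has not been optimized.
\end{remark}

We outline the proof. After a few random nodes are revealed, the posterior law of a node is determined by its own reports and by biases passed to it by the other nodes. These biases start polynomially small, and we show that their overall size cannot jump. Recovery therefore requires them to pass through order $\log n$ scales. The new information reaching a node at different scales points in nearly orthogonal directions of $\R^n$. Privacy bounds the length of one vector in $\R^n$, formed from the likelihood ratios of all the node's reports. Bessel's inequality then limits the total amount that the node can pass on. We split this amount into a part available to every recipient and a part specific to one recipient. Each scale uses up a constant amount of one of the two, and the total supply is $O(\epsilon^2\lambda^2D^2)$.

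Revealing random coordinates to remove correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Deriving belief propagation equations from approximate independence follows Coja-Oghlan and Perkins (2018). Tracking a geometrically growing overlap is familiar from query lower bounds [Simchowitz, El Alaoui and Recht (2018)]. We prove the versions that we need.

\section{Directed networks}\label{sec:dir}

In the directed model, the $a_{kl}$ are independent over all ordered pairs $k\ne l$, with the probabilities \eqref{eq:model}. As in Yan (2021), both out-edges and in-edges are of interest, and we let each node hold both. Definition~\ref{def:ldp} then refers to a change of one out-edge or in-edge in the record of one node. Algorithm~\ref{alg} is unchanged and releases only noisy out-degrees.

\begin{theorem}\label{thm:both}
Fix $\epsilon>0$ and $\lambda\in(0,1)$. There are constants $c,C>0$ such that the following hold in both the undirected and the directed model.\\
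(i) If $\lambda^{-2}\le D\le c\sqrt{\log n}$, then $\ov(\hat\sigma)\to0$ in probability for every sequence of $\epsilon$-locally edge private protocols and estimators.\\
(ii) If $C\sqrt{\log n}\le D\le n^{1/5}$, then Algorithm~\ref{alg} satisfies $\ov(\hat\sigma)\to1$ in probability.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that, for fixed $\epsilon$ and $\lambda$, removing the trusted curator raises the degree needed to recover two communities from a constant to order $\sqrt{\log n}$. Noisy degrees attain this order, so richer reports can save at most a constant factor.

Several questions remain. Our two constants do not match. The lower bound concerns recovering the labels, and it does not settle the problem of testing whether communities exist. The proof uses pure privacy for each list separately. It does not cover approximate privacy, or the formally weaker definition of Eden et al.\ (2023), which constrains only a simultaneous change of both endpoints' lists. Extensions to more communities and to models with the degree parameters of the $p_0$ model would also be of interest.

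\appendix

\section{Proof of Theorem \ref{thm:upper}}

Put $\mu=pn_0$. For large $C_0$ and $n$, the number $\phi$ exists and satisfies $\phi\le\epsilon/10$ and $\phi^2\mu\le1/100$. No pair of nodes is used twice. So in each update the new labels are independent given $\sigma$ and the past, and we work under this conditioning.

Consider a soft update from a block $B$, and let $x=n_0^{-1}\sum_{l\in B}\sigma_lw_l$. The noise has variance at most $2/\epsilon^2$, so $\chi=\E\cos(\phi e_k)\ge0.99$. Moreover,
\[
\E e^{i\phi Z_k}=\chi\prod_{l\in B}\{1+p_{kl}(e^{i\phi w_l}-1)\}
=\chi\exp\Big\{\sum_{l\in B}p_{kl}(e^{i\phi w_l}-1)\Big\}+O(n_0p^2).
\]
The real part of the exponent lies in $[-\phi^2\mu,0]$. Its imaginary part is $p\sin\phi\sum_lw_l+\frac32\sigma_kx$. Hence
\[
\E(\sigma_kw_k)=c_k\sin(3x/2)+O(n^{-3/5}),\qquad 0.98\le c_k\le1.
\]
Let $x'$ be the average of $\sigma_kw_k$ over the updated set, and put $u=\min(|x|,1/2)$. We have $0.98|\sin(3x/2)|\ge1.3u$. By Chebyshev's inequality,
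\begin{equation}\label{eq:grow}
\P(|x'|<1.2u)\le\frac{C}{n_0u^2}\qquad\text{when }|x|\ge n_0^{-1/2}.
\end{equation}

Fix $M\ge1$. When $|x|<Mn_0^{-1/2}$, the summands of $x'$ have variance $1-o(1)$. The Berry--Esseen theorem gives $\P(|x'|\ge Mn_0^{-1/2})\ge c(M)>0$. So this level is reached within $\lceil\log n\rceil$ updates with probability tending to one. The circuit has $b(b-1)/2\ge4.5\log n$ steps, and $1.2^{3\log n}\ge\sqrt n$. Summing \eqref{eq:grow}, we find that $|x|\ge1/2$ on the last block and then on $V_2$, except with probability $O(M^{-2})+o(1)$. Now let $M\to\infty$.

In a hard update from a set with $|x|\ge1/2$, the variable $Z_k-p\sum_lw_l$ has variance at most $D+2/\epsilon^2$. Its mean has the sign of $\sigma_kx$ and absolute value at least $\lambda D/9$. So $w_k=\sigma_k\,\mathrm{sign}(x)$ except with probability $O\{(\lambda^2D)^{-1}+(\epsilon\lambda D)^{-2}\}=o(1)$. Applying this three times completes the proof. \qed

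\section{Proof of Theorem \ref{thm:lower}}

Fix the public coins. Put $\theta=\lambda^2p$, so that $1\le n\theta\le D$. We may replace $\epsilon$ by $\max(\epsilon,\sqrt p)$, and so assume $\epsilon^2\ge p$. Constants $C$ depend only on $\lambda_0$ and $\epsilon_0$, and $L$ is a sufficiently large constant of this kind. Note that $e^{CD}=n^{o(1)}$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms.

A random variable is called \emph{negligible} if its absolute mean is at most $n^{-1/20+o(1)}$, uniformly over the protocols, nodes and stopping times involved.

\subsection{Likelihood ratios and grids}

Let $\omega_k=(\sigma_k,N_k)$. For $N\subset[n]$ define
\[
f_k^t(N)=\prod_{u\le t:\,k_u=k}\frac{q_u(y_u\mid N\setminus k)}{q_u(y_u\mid\emptyset)}.
\]
The likelihood of the first $t$ reports is proportional to $\prod_kf_k^t(N_k)$. Integrating out the later reports in Definition~\ref{def:ldp} shows that each $f=f_k^t$ satisfies
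\begin{equation}\label{eq:lip}
f(\emptyset)=1,\qquad e^{-\epsilon}\le f(N\cup l)/f(N)\le e^{\epsilon}.
\end{equation}
Put $H_{k,S}(t)=f_k^t(N_k\cup S)/f_k^t(N_k)$ and $H_{kj}=H_{k,\{j\}}$. We use the following fact repeatedly.

\medskip\noindent
\textbf{(M)} Given $\omega$, the process $H_{k,S}$ is a martingale bounded by $e^{\epsilon|S|}$, and it moves only when $k$ reports. The reporting node is predictable. Hence products of such processes over distinct nodes are martingales, and two products over disjoint sets of nodes have orthogonal increments.
\medskip

For a function $f$ on subsets of $[n]$, let $\|f\|=\sum_N(Lp)^{|N|}|f(N)|$. Define
\[
\Delta_0(t,t')=\frac1n\sum_k\|f_k^{t'}-f_k^t\|,\qquad
\Delta_j(t,t')=\frac1n\sum_k\|f_k^{t'}(\cdot\cup j)-f_k^t(\cdot\cup j)\|,\quad j\in[n].
\]

\begin{lemma}\label{lem:grid}
There are random sets $\G_0\subset\G_j\subset\{0,\dots,T\}$, $j\in[n]$, containing $0$ and $T$, with the following properties. Their successive points are stopping times for the reports, and $\E|\G_j|\le n^{1/10+o(1)}$. Consecutive points of $\G_0$ have $\Delta_0\le4n^{-1/20}$. Consecutive points of $\G_j$ have $\max(\Delta_0,\Delta_j)\le4n^{-1/20}$.
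\end{lemma}

\begin{proof}
Fix $i\in\{0,\dots,n\}$. Mark time $0$, then repeatedly mark the first time at which $\Delta_i$ from the last mark is at least $n^{-1/20}$, and finally mark $T$. One report changes $\Delta_i$ by at most $e^{CD}/n$. So any two times in the same closed gap are within $4n^{-1/20}$. Let $\G_0$ be the marks for $i=0$, and let $\G_j$ be their union with the marks for $i=j$.

To count the marks, fix $\omega$, $k$ and $N$. If node $k$ used the empty list, $f_k^t(N)$ would be a martingale bounded by $e^{\epsilon|N|}$. Its squared increments between marks would have total mean at most $e^{2\epsilon|N|}$. The true law of the reports has density at most $e^{\epsilon|N_k|}$ relative to that law. By the Cauchy--Schwarz inequality, the sum of $\Delta_i^2$ over the gaps therefore has mean at most $e^{CD}$. Every gap except the last contributes at least $n^{-1/10}$.
\end{proof}

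\subsection{Pinning}

Let $K=\lceil n^{2/3}\rceil$. Independently of everything else, draw $J$ uniformly from $\{0,\dots,K-1\}$ and then draw $J$ independent uniform nodes, called \emph{pins}. Let $\F_t$ be generated by the first $t$ reports, the pins and their values $\omega_l$. The protocol does not see the pins.

A node is \emph{free} if it is neither a pin nor adjacent to one. This event is in $\F_0$ and fails with probability at most $CKp$. Given the reports, $\sigma$ and all other edges, an edge has probability at most $Cp$, by \eqref{eq:lip}. Hence
\begin{equation}\label{eq:dom}
\P(N_k=N\mid\F_t)\le(Cp)^{|N|}\qquad\text{for free }k.
\end{equation}

Let $d_S(t)$ be the total variation distance between the law of $(\omega_l)_{l\in S}$ given $\F_t$ and the product of its marginals. Put
\[
R_j(t)=\frac1n+\sum_{S\subset[n]}(Lp)^{|S|}d_{S\cup j}(t).
\]
Note that $d_S\le d_{S\cup j}$. Since $Lp\ge1/n$, the average of $d_{S\cup j}$ over sets of any one size $r\le4$ is at most $CR_j$.

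\begin{lemma}\label{lem:pin}
The variable $\sum_{t\in\G_j}R_j(t)^{1/2}$ is negligible.
\end{lemma}

\begin{proof}
Condition on the reports up to a point $t$ of $\G_j$. The choice of pins is independent of them. Every $\omega_l$ then has entropy at most $\eta=CD\log n$.

Let $\eta_i$ be the mean entropy of a uniform node's value given $i$ pins, and let $\eta'_i$ be that of $\omega_j$. Both sequences decrease and lie in $[0,\eta]$. Take independent uniform $l_1,\dots,l_r$. By the chain rule, given $J$ pins, the mean Kullback--Leibler divergence of $(\omega_j,\omega_{l_1},\dots,\omega_{l_r})$ from the product of its marginals is
\[
\sum_{i<r}(\eta_J-\eta_{J+i})+\eta'_J-\eta'_{J+r}.
\]
Its average over $J$ is at most $2r^2\eta/K$. By Pinsker's inequality, $R_j(t)$ has conditional mean at most
\[
\frac1n+\sum_r\frac{(LD)^r}{r!}\,r\sqrt{\eta/K}=n^{-1/3+o(1)}.
\]
By Jensen's inequality and Lemma~\ref{lem:grid}, the sum in the statement has mean at most $n^{1/10-1/6+o(1)}$.
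\end{proof}

\subsection{The posterior of one node}

Let $f$ satisfy \eqref{eq:lip}, and let $0\le u_l(s)\le Cp$ for $l\in[n]$ and $s=\pm1$. Define
\[
A(\psi;f,u)=\sum_{s,N}\psi(s,N)f(N)\prod_{l\in N}u_l(s),\qquad
\nu[f,u](\psi)=\frac{A(\psi;f,u)}{A(1;f,u)}.
\]
Thus $\nu[f,u]$ is a law on pairs $(s,N)$. The denominator is at least $2$. So for $|\psi|\le C$, telescoping the products gives
\begin{equation}\label{eq:stab}
|\nu[f,u](\psi)-\nu[f',u'](\psi)|\le C\|f-f'\|+e^{CD}\sum_l\max_s|u_l(s)-u'_l(s)|.
\end{equation}

Define
\[
h_{lk}(t)=\E[H_{lk}(t)\mid\F_t],\quad z_{lk}(t)=\E[\sigma_lH_{lk}(t)\mid\F_t],\quad g_{kjl}(t)=\E[H_{k,\{j,l\}}(t)\mid\F_t].
\]
All three are bounded by $C$. Write $z_k=(z_{lk})_{l\in[n]}$ for the vector of biases passed to $k$, and $g_{kj}=(g_{kjl})_{l\in[n]}$. Finally, put
\[
\alpha_k(t)=\theta|z_k(t)|^2,\qquad
\nu_k^t=\nu[f_k^t,\bar u]\ \text{ with }\ \bar u_l(s)=p\{h_{lk}(t)+\lambda sz_{lk}(t)\}.
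\]

\begin{lemma}\label{lem:cavity}
The following variables are negligible.\\
(a) The maximum over $t\in\G_j$ of the total variation distance between $\nu_j^t$ and the law of $\omega_j$ given $\F_t$.\\
(b) $n^{-1}|z_j(0)|_1$, and the maximum of $n^{-1}|z_j(t')-z_j(t)|_1$ over consecutive points of $\G_j$.\\
(c) The maximum of $n^{-2}\sum_j|z_j(t')-z_j(t)|_1$ over consecutive points of $\G_0$.
\end{lemma}

\begin{proof}
Put $p_l(s)=p(1+\lambda s\sigma_l)$ and $u_l(s)=p_l(s)H_{lk}(t)$, and let $\tilde\nu_k^t=\nu[f_k^t,u]$. Suppose $k$ is free. Given $\F_t$, the other labels and the edges not touching $k$, the probability of $\omega_k=(s,N)$ is proportional to
\[
\prod_{l\ne k}\{1-p_l(s)\}\;f_k^t(N)\prod_{l\in N}\frac{p_l(s)}{1-p_l(s)}\,\frac{f_l^t(N_l\cup k)}{f_l^t(N_l\setminus k)},
\]
where $N$ avoids $k$ and the pins. The two values of the first product have log ratio $O(p|\sum_{l\neq k}\sigma_l|)$. The last ratio equals $H_{lk}(t)$ unless $l\in N_k$. By \eqref{eq:stab}, for every $k$ and $t$ this conditional law is within total variation distance
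\[
\iota_k=\min\Big\{1,\ 1\{k\text{ is not free}\}+e^{CD}p\Big(K+|N_k|+\Big|\sum_l\sigma_l\Big|\Big)\Big\}
\]
of $\tilde\nu_k^t$. We have $\E\iota_k^2\le\E\iota_k\le n^{-1/3+o(1)}$. By Doob's inequality, $\iota_k^*=\max_t\E[\iota_k\mid\F_t]$ is negligible. For every $\F_t$-measurable function $\psi$ with $|\psi|\le C$,
\begin{equation}\label{eq:cav1}
\big|\E[\psi(\omega_k)-\tilde\nu_k^t(\psi)\mid\F_t]\big|\le C\iota_k^*.
\end{equation}

Given $\F_t$, the weight $u_l$ is a function of $\omega_l$ with mean $\bar u_l$. Expand the conditional second moment of $A(\psi;f_k^t,u)-A(\psi;f_k^t,\bar u)$ as a sum over pairs $N,N'$. A disjoint pair would contribute zero under the product of the marginals, so it contributes at most $C(Cp)^{|N|+|N'|}d_{N\cup N'}(t)$. The overlapping pairs contribute at most $e^{CD}/n$ in total. Applying this to $\psi$ and to $1$, we get, for all $k$ and $j$,
\begin{equation}\label{eq:cav2}
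\E\big[|\tilde\nu_k^t(\psi)-\nu_k^t(\psi)|\bigm|\F_t\big]\le e^{CD}R_j(t)^{1/2}.
\end{equation}
Part (a) follows from \eqref{eq:cav1}, \eqref{eq:cav2} and Lemma~\ref{lem:pin}.

At time $0$ the mean of $s$ under $\tilde\nu_k^0$ is $O(p|\sum_l\sigma_l|)$. By \eqref{eq:cav1}, $z_{kj}(0)$ is negligible.

Now let $t<t'$ be consecutive grid points. Put $\psi(s,N)=sf_k^t(N\cup j)/f_k^t(N)$, $\partial f_k=f_k^{t'}-f_k^t$ and $\delta_{kj}=\E[|H_{kj}(t')-H_{kj}(t)|\mid\F_{t'}]$. Compare in turn
\[
z_{kj}(t'),\quad \E[\psi(\omega_k)\mid\F_{t'}],\quad \E[\tilde\nu_k^{t'}(\psi)\mid\F_{t'}],\quad
\E[\tilde\nu_k^{t}(\psi)\mid\F_{t'}],\quad \nu_k^t(\psi),\quad z_{kj}(t).
\]
By \eqref{eq:stab}--\eqref{eq:cav2},
\begin{align}
|z_{kj}(t')-z_{kj}(t)|\le{}&\delta_{kj}+C\|\partial f_k\|+e^{CD}p\sum_l\delta_{lk}\label{eq:jump}\\
&+C\iota_k^*+e^{CD}R_j(t)^{1/2}+\E\big[|\tilde\nu_k^t(\psi)-\nu_k^t(\psi)|\bigm|\F_{t'}\big].\nonumber
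\end{align}
The last two terms are negligible even after summing over the grid, by \eqref{eq:cav2} and Lemma~\ref{lem:pin}. For free $k$, \eqref{eq:lip} and \eqref{eq:dom} give
\[
\delta_{kj}\le C\sum_N(Cp)^{|N|}\{|\partial f_k(N)|+|\partial f_k(N\cup j)|\}.
\]
For large $L$ it follows that $\delta_{kj}\le C\|\partial f_k\|+C\|\partial f_k(\cdot\cup j)\|$ and $p\sum_j\delta_{kj}\le CD\|\partial f_k\|$.

Let $\pi$ be the fraction of nodes that are not free, which is negligible. The average over $k$ of the first line of \eqref{eq:jump} is at most $e^{CD}(\Delta_0+\Delta_j+\pi)$. Its average over both $k$ and $j$ is at most $e^{CD}(\Delta_0+\pi)$. Lemma~\ref{lem:grid} now gives (b) and (c).
\end{proof}

\subsection{Two averaging lemmas}

From now on, stopping times refer to $(\F_t)$. The first lemma implies that new information is nearly orthogonal to any vector known earlier.

\begin{lemma}\label{lem:fresh}
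Let $t\le t'$ be stopping times with $t\in\G_j$. For each $l$, let $W_l(\cdot)$ be a linear combination of the processes $H_{l,S}$ and $\sigma_lH_{l,S}$ with $|S|\le2$. Suppose its coefficients are $\F_t$-measurable with absolute sum at most $C$. Then
\[
\frac1n\sum_l\big\{\E[W_l(t')\mid\F_{t'}]-\E[W_l(t)\mid\F_t]\big\}
\]
is negligible.
\end{lemma}

\begin{proof}
This variable is the conditional mean, given $\F_{t'}$, of
\[
\frac1n\sum_l\{W_l(t')-W_l(t)\}+\frac1n\sum_l\{W_l(t)-\E[W_l(t)\mid\F_t]\}.
\]
The first average has second moment at most $C/n$, by (M). The second has second moment at most $CR_j(t)$ given $\F_t$. Apply Lemma~\ref{lem:pin}.
\end{proof}

The second lemma says that the new biases coming from two different neighbours of a node are nearly uncorrelated.

\begin{lemma}\label{lem:cross}
Let $t\in\G_0$ and $\zeta_k\in\G_k$ be stopping times with $\zeta_k\le t$. Put $w_{lk}=z_{lk}(t)-z_{lk}(\zeta_k)$. Then $n^{-3}\sum_{k,l,l'}w_{lk}w_{l'k}\,g_{kll'}(t)$ is negligible.
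\end{lemma}

\begin{proof}
Triples with a repeated index contribute $O(1/n)$. For distinct $k,l,l'$ and $u\ge\zeta_k$, let
\[
\Pi_{kll'}(u)=\{\sigma_lH_{lk}(u)-z_{lk}(\zeta_k)\}\{\sigma_{l'}H_{l'k}(u)-z_{l'k}(\zeta_k)\}H_{k,\{l,l'\}}(u).
\]
Then $\E[\Pi_{kll'}(t)\mid\F_t]=w_{lk}w_{l'k}g_{kll'}(t)+O(d_{\{k,l,l'\}}(t))$. By Lemma~\ref{lem:pin}, it suffices to show that the average of $\Pi_{kll'}(t)$ is negligible.

By (M), the bounded increments $\Pi_{kll'}(t)-\Pi_{kll'}(\zeta_k)$ are orthogonal for disjoint triples. Their average thus has second moment at most $C/n$.

Next fix $k$ and condition on $\F_{\zeta_k}$. If $k,l,l',i,i'$ are distinct, then $\Pi_{kll'}(\zeta_k)\Pi_{kii'}(\zeta_k)$ has mean zero under the product of the marginals. So $n^{-2}\sum_{l,l'}\Pi_{kll'}(\zeta_k)$ has conditional second moment at most $CR_k(\zeta_k)$. Lemma~\ref{lem:pin} finishes the proof.
\end{proof}

\subsection{What one node can pass on}

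This subsection concerns one fixed law. Let $f$ satisfy \eqref{eq:lip}, let $e^{-\epsilon}\le h_l\le e^\epsilon$, and let $z\in\R^n$ have $|z_l|\le h_l$. Put $u_l(s)=p(h_l+\lambda sz_l)$, which lies in $[p/C,Cp]$. All expectations are under $\nu[f,u]$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Define
\[
H_j=\frac{f(N\cup j)}{f(N)},\quad H'_l=1\{l\notin N\}H_l,\quad
\bar g_{jl}=\E\frac{f(N\cup\{j,l\})}{f(N)},\quad X(x)=\lambda p\sum_{l\in N}\frac{x_l}{u_l(s)}.
\]
Let $\bar g_j=(\bar g_{jl})_l$ and $\alpha=\theta|z|^2$. Note that $\P(l\in N)\le Cp$.

Removing $l$ from $N$ in the sum that defines the expectation gives, for every function $\Psi$,
\begin{equation}\label{eq:ibp}
\E[X(x)\Psi(s,N)]=\lambda p\sum_lx_l\,\E[H'_l\,\Psi(s,N\cup l)].
\end{equation}
This is a discrete form of the identity of Nguyen and Zessin (1979). Taking $\Psi=H_j$, we obtain
\begin{equation}\label{eq:lin}
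\E[X(x)H_j]=\lambda p\langle x,\bar g_j-r_j\rangle,
\end{equation}
where $r_j$ does not depend on $x$ and has entries in $[0,Cp]$.

Similarly, remove two elements at a time in $\E X(x)^2$. The diagonal terms total at most $C\theta|x|^2$. The term for $l\ne l'$ is $\lambda^2p^2x_lx_{l'}\{\bar g_{ll'}+O(p)\}$. Hence
\begin{equation}\label{eq:sq}
\E X(x)^2\le C\theta|x|^2+\lambda^2p^2\sum_{l,l'}x_lx_{l'}\bar g_{ll'}\le CD\theta|x|^2.
\end{equation}

\begin{lemma}\label{lem:nonlin}
We have $(\E s)^2\le CD\alpha$. Moreover, let $n^{-1/2}\le\beta\le(2D)^{-4}$, and let $z=x+w$ with $\theta|x|^2\le2\beta$. Then for every $j$,
\[
(\E sH_j)^2\le C\big\{(\lambda p\langle x,\bar g_j\rangle)^2+\E X(w)^2+(\alpha-\beta)_++D^2\beta^{3/2}\big\}.
\]
\end{lemma}

\begin{proof}
Put $\xi_l=\lambda z_l/h_l\in[-\lambda_0,\lambda_0]$ and $V=\sum_{l\in N}\xi_l^2$, so that $\E V\le C\alpha$. We have
\[
b:=\E[s\mid N]=\tanh\Big(\sum_{l\in N}\operatorname{artanh}\xi_l\Big),\qquad
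X(z)=\sum_{l\in N}\frac{\xi_l}{1+s\xi_l}.
\]
The two sums differ by at most $CV$. Therefore $|b-X(z)|\le X(z)^2+CV$. Since $|b|\le1$, also $b^2\le2X(z)^2+CV$. With \eqref{eq:sq}, this proves the first claim. Since $\E sH_j=\E bH_j$, it also gives
\[
|\E sH_j-\E X(z)H_j|\le CD\alpha,\qquad (\E sH_j)^2\le C\{\alpha+\E X(z)^2\}.
\]

If $\alpha\le\sqrt\beta$, use the first bound. Here $D^2\alpha^2\le D^2\beta^{3/2}+(\alpha-\beta)_+$ and $(\E X(w)H_j)^2\le C\E X(w)^2$. Apply \eqref{eq:lin} to $X(x)$, noting that $(\lambda p\langle x,r_j\rangle)^2\le CDp^2\beta\le\beta^{3/2}$.

If $\alpha>\sqrt\beta$, use the second bound. Here $\E X(x)^2\le CD\beta\le C\alpha$ and $\alpha\le2(\alpha-\beta)$.
\end{proof}

The next lemma is where the privacy budget is counted. The term $\tau_I$ is common to all recipients. The term $\rho_{Ij}$ depends on the recipient $j$, but its budget is smaller by a factor $D$.

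\begin{lemma}\label{lem:budget}
Let $x^1,\dots,x^m\in\R^n$ satisfy $\sum_I\langle x^I,v\rangle^2\le|v|^2$ for all $v$. Then there are $\tau_I,\rho_{Ij}\ge0$ such that, for all $I$ and $j$,
\[
|\lambda p\langle x^I,\bar g_j\rangle|\le\sqrt\theta\,(\tau_I+\rho_{Ij})+Cp|\langle x^I,\one\rangle|,\qquad
\sum_I\tau_I^2\le C\epsilon^2D,\qquad\sum_I\rho_{Ij}^2\le C\epsilon^2.
\]
\end{lemma}

\begin{proof}
Put $X^\circ(x)=X(x)-\lambda p\langle x,\one\rangle$ and $Y(x)=\lambda p\langle x,H'-\one\rangle$. Taking $\Psi=1$ and $\Psi=X^\circ(x)$ in \eqref{eq:ibp} gives
\[
\E X^\circ(x)=\E Y(x),\qquad
\E X^\circ(x)^2=\lambda^2p^2\sum_lx_l^2\,\E\frac{H'_l}{u_l(s)}+\E[X^\circ(x)Y(x)].
\]
Hence $\|X^\circ(x)\|_2\le C\sqrt\theta|x|+\|Y(x)\|_2$. Write $Y_I=Y(x^I)$. By the hypothesis,
\begin{equation}\label{eq:bessel}
\sum_I\|Y_I\|_2^2\le\lambda^2p^2\,\E|H'-\one|^2\le C\lambda^2p^2(n\epsilon^2+D)\le C\theta\epsilon^2D.
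\end{equation}

Fix $j$ and let $\gamma_I=\E[X^\circ(x^I)(H_j-1)]$. The hypothesis also gives $|\sum_Ic_Ix^I|\le|c|$ for all $c\in\R^m$. Since $|H_j-1|\le C\epsilon$, there is a constant $C_1$ with
\[
\sum_Ic_I\gamma_I\le C_1\epsilon\Big(\sqrt\theta\,|c|+\sum_I|c_I|\,\|Y_I\|_2\Big).
\]
Choose $c_I=\mathrm{sign}(\gamma_I)(|\gamma_I|-C_1\epsilon\|Y_I\|_2)_+$. The last display becomes $|c|^2\le C_1\epsilon\sqrt\theta|c|$. Thus $|c|\le C_1\epsilon\sqrt\theta$, and $|\gamma_I|\le|c_I|+C_1\epsilon\|Y_I\|_2$.

By \eqref{eq:lin},
\[
\lambda p\langle x^I,\bar g_j\rangle=\E Y_I+\gamma_I+\lambda p\langle x^I,r_j\rangle+\lambda p\langle x^I,\one\rangle\,\E H_j.
\]
Take $\sqrt\theta\,\tau_I=(1+C_1\epsilon)\|Y_I\|_2$ and $\sqrt\theta\,\rho_{Ij}=|c_I|+\lambda p|\langle x^I,r_j\rangle|$. The required bounds follow from \eqref{eq:bessel} and $p|r_j|^2\le CDp^2\le C\epsilon^2$.
\end{proof}

\subsection{Counting the scales}

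Let $m=\lfloor\log n/(400\log4)\rfloor$ and $\beta_I=4^In^{-1/200}$ for $I=1,\dots,m$. Then $\beta_m\le n^{-1/400}$. Let $c_1\in(0,1)$ be a constant to be chosen in Step 3. Define
\[
\Gamma_I(t)=\theta\sum_k(\alpha_k(t)-\beta_I)_+.
\]
Let $t_I$ be the first point of $\G_0$ with $\Gamma_I\ge c_1\beta_I$, or $T$ if there is none. Let $\zeta_k^I$ be the earlier of $t_I$ and the first point of $\G_k$ with $\alpha_k\ge\beta_I$. These are stopping times, nondecreasing in $I$, and $\zeta_k^I\in\G_k$. Put
\[
x_k^I=z_k(\zeta_k^I),\qquad w_k^I=z_k(t_I)-x_k^I,\qquad \Lambda_{kj}^I(t)=\lambda p\langle x_k^I,g_{kj}(t)\rangle.
\]

\emph{Step 1: a good event.}
For each node $j$ and all $I\le I'$, the following variables are negligible:
\begin{equation}\label{eq:errors}
\frac{\langle x_j^I,x_j^{I'}-x_j^I\rangle}n,\quad
\frac{\langle x_j^I,w_j^I\rangle}n,\quad
\frac{\langle x_j^I,\one\rangle}n,\quad
\frac1n\sum_k\Lambda_{kj}^I(t_I)\{\Lambda_{kj}^I(T)-\Lambda_{kj}^I(t_I)\}.
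\end{equation}
This follows from Lemma~\ref{lem:fresh}. For the first two, start at $\zeta_j^I$ with $W_l=z_{lj}(\zeta_j^I)\sigma_lH_{lj}$. For the third, start at $0$ with $W_l=\sigma_lH_{lj}$ and use Lemma~\ref{lem:cavity}(b). For the fourth, start at $t_I$ with $W_k=D^{-2}\Lambda_{kj}^I(t_I)\lambda p\sum_lz_{lk}(\zeta_k^I)H_{k,\{j,l\}}$.

Call $j$ \emph{good} if its variables in \eqref{eq:errors} and in Lemma~\ref{lem:cavity}(a),(b) are all at most $n^{-1/50}$ in absolute value. Let $\mathcal E$ be the event on which both of the following hold:
\begin{itemize}
\item all but $n^{49/50}$ nodes are good;
\item the variable in Lemma~\ref{lem:cavity}(c), and that in Lemma~\ref{lem:cross} for each $(t_I,\zeta^I)$, are at most $n^{-1/50}$ in absolute value.
\end{itemize}
By Markov's inequality, $\P(\mathcal E)\ge1-n^{-1/100+o(1)}$. Steps 2--4 are deterministic on $\mathcal E$. Every error of size $D^Cn^{-1/50}$ is $o(\beta_1)$. This covers the contribution of the nodes that are not good to each average below. Sums $\sum'$ run over good nodes.

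The entries of $z_k$ are bounded, so $|\alpha_k(t')-\alpha_k(t)|\le CDn^{-1}|z_k(t')-z_k(t)|_1$. Lemma~\ref{lem:cavity}(b),(c) therefore bounds the initial values and the overshoots:
\begin{equation}\label{eq:over}
\theta|x_k^I|^2\le2\beta_I\quad\text{for good }k,\qquad\Gamma_I(t_I)\le2c_1\beta_I.
\end{equation}

\emph{Step 2: the budget.}
Let $k$ be good. By \eqref{eq:errors} and \eqref{eq:over}, the Gram matrix of the vectors $(\theta/\beta_I)^{1/2}x_k^I$ has entries at most $3\cdot2^{-|I-I'|}$ in absolute value. Its operator norm is at most $9$. Apply Lemma~\ref{lem:budget} to these vectors divided by $3$, with the law $\nu_k^T$. By Lemma~\ref{lem:cavity}(a), the entries of $\bar g_j$ and $g_{kj}(T)$ differ by at most $Cn^{-1/50}$. We obtain, for all $I$ and $j$,
\begin{equation}\label{eq:supply}
\Lambda_{kj}^I(T)^2\le C\beta_I(\tau_{kI}^2+\rho_{kIj}^2)+D^Cn^{-1/50},\quad
\sum_I\tau_{kI}^2\le C\epsilon^2D,\quad\sum_I\rho_{kIj}^2\le C\epsilon^2.
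\end{equation}
Since $a^2\le b^2-2a(b-a)$ for all real $a,b$, the last variable in \eqref{eq:errors} gives, for good $j$,
\begin{equation}\label{eq:final}
\theta\sum_k\Lambda_{kj}^I(t_I)^2\le\theta\sum_k\Lambda_{kj}^I(T)^2+o(\beta_1).
\end{equation}

\emph{Step 3: the bias passed to a node.}
For each good $k$, apply Lemma~\ref{lem:nonlin} to $\nu_k^{t_I}$ with $\beta=\beta_I$, $x=x_k^I$ and $w=w_k^I$. Bound $\E X(w)^2$ by the first inequality in \eqref{eq:sq}. By Lemma~\ref{lem:cavity}(a), we may replace $\E sH_j$ by $z_{kj}(t_I)$ and $\bar g_{jl}$ by $g_{kjl}(t_I)$.

Either $\zeta_k^I=t_I$ or $\alpha_k(\zeta_k^I)\ge\beta_I$. Hence
\[
\theta|w_k^I|^2=\alpha_k(t_I)-\alpha_k(\zeta_k^I)-2\theta\langle x_k^I,w_k^I\rangle\le(\alpha_k(t_I)-\beta_I)_++2Dn^{-1/50}.
\]
Now multiply by $\theta$ and sum over $k$. The double sums from \eqref{eq:sq} total $o(\beta_1)$, by Lemma~\ref{lem:cross}. Also $n\theta D^2\beta_I^{3/2}=o(\beta_I)$. Using \eqref{eq:supply} and \eqref{eq:final}, we get for every good $j$
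\begin{equation}\label{eq:key}
\alpha_j(t_I)\le C_2\Big\{\Gamma_I(t_I)+\beta_I\theta{\sum_k}'\tau_{kI}^2+\beta_I\theta{\sum_k}'\rho_{kIj}^2\Big\}+o(\beta_I).
\end{equation}
The constant $C_2\ge1$ does not depend on $c_1$. Choose $c_1=1/(8C_2)$. Then $C_2\Gamma_I(t_I)\le\beta_I/4$, by \eqref{eq:over}.

\emph{Step 4: each scale has a constant cost.}
Suppose that $\Gamma_m(T)\ge c_1\beta_m$. Then $\Gamma_I(t_I)\ge c_1\beta_I$ for every $I$. Fix $I$. If $C_2\theta\sum'_k\tau_{kI}^2\le1/2$, then \eqref{eq:key} gives
\[
(\alpha_j(t_I)-\beta_I)_+\le C_2\beta_I\theta{\sum_k}'\rho_{kIj}^2\qquad\text{for good }j.
\]
Multiplying by $\theta$ and summing over $j$ yields $c_1\le C_2\theta^2\sum'_{k,j}\rho_{kIj}^2+o(1)$. So in either case there is a constant $c_2>0$ with
\[
\theta{\sum_k}'\tau_{kI}^2+\theta^2{\sum_{k,j}}'\rho_{kIj}^2\ge c_2.
\]
Sum over $I$ and use \eqref{eq:supply}:
\[
c_2m\le Cn\theta\epsilon^2D+C(n\theta)^2\epsilon^2\le C\epsilon^2\lambda^2D^2\le Cc_0^2\log n.
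\]
This is false when $c_0$ is small. Therefore $\Gamma_m(T)<c_1\beta_m$ on $\mathcal E$. Since $n\theta\ge1$, it follows that $n^{-1}\sum_k\alpha_k(T)\le2\beta_m\le2n^{-1/400}$.

\emph{Step 5: the overlap.}
By the first claim of Lemma~\ref{lem:nonlin}, Lemma~\ref{lem:cavity}(a) and the bound on $\P(\mathcal E)$,
\[
\E\,\frac1n\sum_k\big|\E[\sigma_k\mid\F_T]\big|\le n^{-1/800+o(1)}.
\]
Given $\F_T$ and the coins of the estimator, $n^{-1}\sum_k\sigma_k\hat\sigma_k$ has variance at most $CR_1(T)$. Lemma~\ref{lem:pin} now gives $\E\,\ov(\hat\sigma)\le n^{-1/800+o(1)}$, which proves the theorem. \qed

\section{Proof of Theorem \ref{thm:both}}

The undirected statements follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The proof of Theorem~\ref{thm:upper} applies without change to the directed model.

For the directed case of (i), take the undirected model with average degree $2D$. Orient each pair by a fair public coin, and run the directed protocol on the resulting graph. This is an $\epsilon$-locally edge private protocol for the undirected model. If $c$ is small, Theorem~\ref{thm:lower} and Markov's inequality show that its overlap exceeds $n^{-1/2000}$ with probability at most $n^{-1/2000}$.

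Given $\sigma$, couple the oriented graph with the directed model, independently over pairs, so that the pair $\{k,l\}$ differs with probability at most $2p_{kl}^2\le8p^2$. The number of differing pairs has conditional mean and variance at most $4D^2\le4c^2\log n$. So it is at most $5c^2\log n$ with probability tending to one. Each differing pair changes at most four entries in the nodes' records. By Definition~\ref{def:ldp}, in the directed model
\[
\P\{\ov(\hat\sigma)>n^{-1/2000}\}\le o(1)+n^{20\epsilon c^2}\,n^{-1/2000}.
\]
This tends to zero when $c$ is small. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chen, H., Cohen-Addad, V., d'Orsi, T., Epasto, A., Imola, J., Steurer, D. and Tiegel, S. (2023). Private estimation algorithms for stochastic block models and mixture models. \emph{NeurIPS}.

Chen, X. and Peng, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

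Cohen-Addad, V., Epasto, A., Kaplan, H., Koml\'os, H. and Lattanzi, S. (2026). An efficient private algorithm for community detection. arXiv:2606.14540.

Cohen-Addad, V., Mallmann-Trenn, F. and Saulpic, D. (2022). Community recovery in the degree-heterogeneous stochastic block model. \emph{COLT}.

Coja-Oghlan, A. and Perkins, W. (2018). Belief propagation on replica symmetric random factor graph models. \emph{Ann. Inst. Henri Poincar\'e D} \textbf{5}.

Eden, T., Liu, Q. C., Raskhodnikova, S. and Smith, A. (2023). Triangle counting with local edge differential privacy. arXiv:2305.02263.

Hehir, J., Slavkovi\'c, A. and Niu, X. (2022). Consistent spectral clustering of network block models under local differential privacy. \emph{J. Privacy and Confidentiality} \textbf{12}.

Imola, J., Murakami, T. and Chaudhuri, K. (2021). Locally differentially private analysis of graph statistics. \emph{USENIX Security}.

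Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. \emph{FOCS}.

Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} \textbf{44}.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications} \textbf{19}.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} \textbf{162}.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} \textbf{38}.

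Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} \textbf{88}.

Qin, Z., Yu, T., Yang, Y., Khalil, I., Xiao, X. and Ren, K. (2017). Generating synthetic decentralized social graphs with local differential privacy. \emph{CCS}.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.

Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. \emph{Statistica Sinica} \textbf{31}. arXiv:1705.01715.

\endgroup
\end{document}
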